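# The Throughput Cost of Forgetting in Multi-hop Scheduling without Per-flow Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shadow-queue schedulers of Ji, Joo and Shroff attain full throughput in multi-hop wireless networks by feeding a counter at each link with $1+\epsilon$ times the link's average arrival rate since time zero. This average responds ever more slowly, so we ask what is lost when another estimator replaces it. We answer the question for all *regular* estimators: those with a monotone, homogeneous, Lipschitz fluid limit that is exact on steady traffic. The fraction of the throughput region on which rate stability is guaranteed, over all interference graphs, is exactly $1/((1+\epsilon)\kappa)$. Here $\kappa$ is the largest factor by which the estimator can overstate the rate of a steady stream whose packets have been delayed. (For the FIFO scheme we assume, as in the original work, that flows form no loops.) Above this threshold, we construct two-hop networks whose backlog grows linearly from the empty state with positive probability. As $\epsilon\to0$, a window over the most recent fraction $\theta$ of the past guarantees exactly the fraction $\theta$ of the region, and step size $c/t$ with $c\ge1$ guarantees exactly $1/c$. An average with a bounded-variation kernel is throughput-optimal if and only if it never favors recent arrivals over older ones.

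## I. Introduction

The back-pressure algorithm [2] stabilizes a multi-hop wireless network under any strictly feasible load, but it needs a queue for each flow or destination. Ji, Joo and Shroff [1] removed this requirement, building on the shadow queues of [3] and the self-regulated scheme of [4]. In their schemes, each link counts the packets $A(t)$ that it has received up to slot $t$, and adds $(1+\epsilon)A(t)/t$ to a local counter in that slot. MaxWeight is then run on the counters.

The running average $A(t)/t$ has an evident drawback. In a network of age $T$, it needs a time of order $T$ to register a change in the traffic. It is tempting to discard the older half of the history, or to double the step size in the recursion for the mean. In a single-hop network such changes do not affect throughput, because the modified estimates still converge to the true rates. In a multi-hop network, the measured traffic is itself produced by the scheduler. This raises a basic question: *which rate estimators preserve throughput optimality, and how much throughput do the others lose?*

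To our knowledge, this question has not been studied. The analyses in [1], [4] concern the running average. Later schemes with per-link queues [5], [6] attain full throughput by replacing MaxWeight with proportional allocations, and do not estimate rates. The closest negative results concern MaxWeight applied to the data queues without back-pressure. Andrews and Zhang [7] found an unstable fluid model for a variant of that policy, and Bramson, D'Auria and Walton [8] proved transience for the policy itself, in networks with load above $1/2$. These results involve no estimator, and they do not identify a worst-case threshold.

We make the following contributions.

First, we determine the exact efficiency ratio of the schemes of [1], under general interference constraints, for every regular estimator, linear or not. It depends on the estimator through a single number, which we call the *overshoot*. The lower bound adapts the hop-by-hop argument of [1].

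Second, we prove the matching upper bound, which is the main part of the paper. The overshoot is defined by an adversary who may delay packets at will. We show that MaxWeight can act as this adversary. For a nearly worst delay pattern, we build a two-hop network that replays the pattern forever, on ever larger time scales. This occurs with positive probability under independent Bernoulli arrivals, from empty queues, and for any tie-breaking rule.

Finally, we evaluate the ratio for standard estimators, and obtain the exact fluid-scale tradeoff between guaranteed throughput and the speed at which a regular estimator detects a new flow.

Section II gives the model, and Section III the main results. Section IV describes the unstable network. Section V treats particular estimators, and Section VI concludes. Detailed proofs are in the appendices.

## II. System Model

### A. Network and Scheduling Schemes

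Time is slotted. There are finitely many unit-capacity links, with an arbitrary symmetric interference relation. A *schedule* is a set of pairwise non-interfering links, identified with its indicator vector, and $\mathcal M$ is the set of schedules. Each of finitely many flows $s$ has a fixed loop-free route. Its cumulative arrivals satisfy $F_s(t)/t\to\lambda_s>0$ almost surely.

Let $\nu_l$ be the total rate of the flows that use link $l$. The *load* is the least $\gamma$ such that $\nu\in\gamma\,Co(\mathcal M)$, where $Co$ denotes the convex hull. The optimal throughput region consists of the rate vectors of load at most one.

Link $l$ has a data queue $Q_l$, an arrival counter $A_l$ with $A_l(0)=0$, and a shadow queue $\hat Q_l$. In slot $t$, the scheduler chooses $M(t)\in\mathcal M$ to maximize $\sum_l\hat Q_l(t-1)M_l$. Every scheduled link forwards a data packet if it has one, and

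$$\hat Q_l(t)=\big(\hat Q_l(t-1)-M_l(t)\big)^++(1+\epsilon)R_t(A_l).\tag{1}$$

Here $R_t(A_l)\ge0$ is a rate estimate computed from $A_l(1),\dots,A_l(t)$. The choice $R_t(A)=A(t)/t$ gives the three schemes of [1]:

- **PLQ-MWS** serves first the packets that have made the fewest hops.
- **FLQ-MWS** serves packets in FIFO order. We consider it only when flows form no loops, that is, when the links can be ranked so that ranks increase along every route.
- **HQ-MWS** keeps a data queue, a counter and a shadow queue for each hop number occurring at a link. Queues of the same link are treated as interfering.

Our results hold for each of the three.

Let $\|Q(t)\|$ be the total data backlog. Since the rule (1) depends on time, we use *rate stability* [9], which means that $\|Q(t)\|/t\to0$ almost surely. The *efficiency ratio* $\gamma^*(\epsilon)$ is the supremum of those $\gamma\le1$ for which every network of load less than $\gamma$ is rate stable. A scheme is *throughput-optimal* if each network of load less than one is rate stable for all sufficiently small $\epsilon>0$.

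### B. Rate Estimators

Let $\mathcal A$ be the set of nondecreasing Lipschitz functions on $[0,1]$ that vanish at $0$, and let $\iota(u)=u$. For a function $A$ and $t>0$, write
$$A^{[t]}(u)=A(ut)/t,\qquad 0\le u\le1.$$
Counters are interpolated linearly between slots.

**Definition 1.** An estimator is *regular* if there are $\Phi:\mathcal A\to[0,\infty)$ and $L<\infty$ such that, for all $a,a'\in\mathcal A$:

- **(E1)** $R_{t_n}(A_n)\to\Phi(a)$ whenever $t_n\to\infty$ and $A_n^{[t_n]}\to a$ uniformly;
- **(E2)** $\Phi(\iota)=1$, and $\Phi(ca)=c\Phi(a)$ for $c\ge0$;
- **(E3)** $\Phi(a+a')\ge\Phi(a)$;
- **(E4)** $|\Phi(a)-\Phi(a')|\le L\|a-a'\|_\infty$.

Its *overshoot* is

$$\kappa=\sup\{\Phi(a):a\in\mathcal A,\ a\le\iota\}\in[1,L].\tag{2}$$

The curves $a\le\iota$ are those obtained by delaying a stream of unit rate. The running average has $\Phi(a)=a(1)$ and $\kappa=1$. Windows of fixed length and averages with a constant step size are not regular, and we do not treat them.

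## III. Efficiency Ratio of a Regular Estimator

Our main result is the following.

**Theorem 1.** *For every regular estimator and every $\epsilon>0$,*
$$\gamma^*(\epsilon)=\frac1{(1+\epsilon)\kappa}.$$
*The scheme is throughput-optimal if and only if $\kappa=1$.*

It follows from the next two propositions, in which the estimator is assumed regular.

**Proposition 2.** *Let $\epsilon>0$, and let the load be less than $1/((1+\epsilon)\kappa)$. From any initial queue lengths, the shadow queues are almost surely bounded and the network is rate stable. With Bernoulli arrivals, $\|Q(t)\|=O(\log t)$ almost surely.*

The proof is given in Appendix A. In outline, a packet cannot reach a link before it enters the network, so no estimate asymptotically exceeds $\kappa$ times the true rate. The shadow traffic is therefore feasible, and the data queues can be controlled one hop at a time.

**Proposition 3.** *Let $\epsilon_0\ge0$ and $1/((1+\epsilon_0)\kappa)<\gamma\le1$. There are $\xi>0$ and a network, with routes of at most two hops and independent Bernoulli arrivals of load less than $\gamma$, that has the following property. For every $\epsilon\ge0$ with $|\epsilon-\epsilon_0|\le\xi$ and every tie-breaking rule, the system started empty satisfies*
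$$\Pr\Big(\liminf_{t\to\infty}\|Q(t)\|/t>0\Big)>0.$$
*The flows of this network form no loops, and the three schemes coincide on it.*

We describe the network in Section IV and prove the proposition in Appendix B.

*Remark:* For $\kappa>1$, the case $\epsilon_0=0$ gives a single network that is unstable for all small $\epsilon$. This is the "only if" part of Theorem 1.

## IV. A Network That Attains the Overshoot

In this section $\kappa>1$, and we write $\alpha=1+\epsilon_0$.

### A. Delay Pattern and Parameters

Choose $a\le\iota$ in $\mathcal A$ with $\Phi(a)>\max\{1,1/(\alpha\gamma)\}$. By (E4), the same inequality holds for $a_0=(a-u_0)^+$ when $u_0\in(0,1)$ is small. The function $t\mapsto\Phi(a_0^{[t]})$ is continuous on $(0,1]$ and vanishes for $t\le u_0$. Let $t^*$ be its smallest maximizer, and put $h=a_0^{[t^*]}$ and $f(t)=\Phi(h^{[t]})$. Then

$$h=0\text{ on }[0,u_0],\qquad h\le(1-u_0)\iota,\qquad f(t)<f(1)\text{ for }t<1,\tag{3}$$

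and $1/f(1)<\min\{1,\alpha\gamma\}$. The curve $h$ is the pattern that the network will replay.

Choose $\delta\in(0,1/f(1))$ with $1/f(1)+4L\delta<1$. Next choose $\rho$ slightly larger than $1/f(1)$, and then a small $r>0$, so that

$$\rho+4L\delta<1-3r,\qquad \rho+3r<\alpha\gamma,\tag{4}$$

$$\rho f\le1-4r\ \text{ on }(0,1-\delta],\qquad \rho f\ge1+2r\ \text{ on }[1-r,1].\tag{5}$$

Put $v=1-\rho-2r$, so that $r<v<1$. Choose an integer $J\ge1/r$ so large that $\mu=\alpha J$ satisfies $\mu v\ge\rho\,\mathrm{Lip}(h)$.

Three large integers $m$, $K$ and $N$ will be fixed, in this order, in Appendix B. For $0\le i\le m$, let

$$n_i=\Big\lfloor\frac{\rho m}{\mu v}\,h(i/m)\Big\rfloor .\tag{6}$$

Then $n_i-n_{i-1}\in\{0,1\}$. An index $i\in\{1,\dots,K+1\}$ is *open* if $i\le m$ and $n_i>n_{i-1}$, or if $m<i\le K$. Otherwise it is *closed*. In particular, $K+1$ and all indices up to $m_0=\lfloor u_0m\rfloor$ are closed.

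### B. Links, Flows and Interference

A *bundle* of size $n$ and rate $\ell$ is a set of $n$ mutually interfering links that interfere with the same outside links. Each of them is the first hop of its own flow, of rate $\ell/n$.

The network has three *stages*, indexed by $j$ modulo $3$. Stage $j$ consists of:

1. one *hub* link;
2. *timer* bundles $i^+$ and $i^-$ for $1\le i\le K+1$, each of size $N^i$ and rate $r/\alpha$, carrying one-hop flows;
3. $J$ *gate* bundles, each of size $N^{K+2}$ and rate $\rho/(\alpha J)$, whose flows have the hub of stage $j+1$ as their second and last hop.

Within a stage, the hub interferes with all timers and gates. Bundle $i^+$ interferes with $k^-$ unless $i=k\le K$. Every gate interferes with $i^+$ and $i^-$ for each closed $i$. There is no other interference between bundles, and none between stages.

In addition, each hub is the second and last hop of two flows of rate $1/N$. Their first hops are separate *starter* links, which interfere with nothing.

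All packets at a given link have the same hop number, so the three schemes coincide. In each stage, we can share time among the hub, all the $+$ timers, all the $-$ timers and all the gates. The load is therefore at most $(\rho+3r)/\alpha+2/N$, which is less than $\gamma$ for large $N$.

### C. Mechanism of the Instability

Suppose that the shadow arrival rate of a hub exceeds one for a while. The hub then takes over its stage, and all timers accumulate the same backlog.

When the hub recovers, the bundle sizes make MaxWeight drain the pairs $\{i^+,i^-\}$ one at a time, in the order $i=1,2,\dots$. The stage thus acts as a clock with nearly equal ticks. Its gates transmit only during open ticks, so by (6) their output traces the curve $h$.

By (5), this output drives the shadow arrival rate of the next hub above one. The same events then repeat in the next stage, on a longer time scale.

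Alternating starvation goes back to [10], [11]. Splitting traffic over many queues to reduce its weight is used in [8]. The timers $i^\pm$, $i\le K$, form a crown graph, the standard bad example for greedy coloring. The new ingredient is a clock that can be programmed with an arbitrary delay pattern while adding almost no load. This is what makes the bound exact for every regular estimator.

## V. Particular Estimators

Let $w\ge0$ have bounded variation on $[0,1]$, with $\int w=1$. A *kernel average* is an estimator
$$R_t(A)=\sum_{s=1}^t w_{t,s}\big(A(s)-A(s-1)\big),$$
where $w_{t,s}\ge0$ and $\max_s|tw_{t,s}-w(s/t)|\to0$.

**Corollary 4.** *A kernel average is regular, with*
$$\kappa=\int_0^1w^*(u)\,du,\qquad w^*(u)=\operatorname*{ess\,sup}_{[u,1]}w .$$
*It gives a throughput-optimal scheme if and only if $w$ agrees almost everywhere with a nonincreasing function.*

*Proof:* Since $w$ is bounded and has countably many discontinuities, weak convergence gives (E1) with $\Phi(a)=\int w\,da$. Properties (E2) and (E3) are clear, and (E4) follows by integration by parts.

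If $a\le\iota$, then $\int w\,da\le\int w^*da\le\int w^*du$, because $w^*$ is nonnegative and nonincreasing. Conversely, for each $1\le i<n$, spread mass $1/n$ uniformly over a positive-measure subset of $[i/n,1]$ on which $w\ge w^*(i/n)-1/n$. This defines $a\le\iota$ in $\mathcal A$ with $\Phi(a)\ge\frac1n\sum_{i=1}^{n-1}w^*(i/n)-\frac1n$. Letting $n\to\infty$ gives the formula. Finally, $\kappa=1$ exactly when $w=w^*$ almost everywhere. ∎

**Table I.** Efficiency ratios in the limit $\epsilon\to0$.

| Estimator | Kernel $w(u)$ | $1/\kappa$ |
|---|---|---|
| Running average [1] | $1$ | $1$ |
| Mean over the last $\lceil\theta t\rceil$ slots, $0<\theta\le1$ | $\theta^{-1}\mathbf 1\{u>1-\theta\}$ | $\theta$ |
| Recursive mean with step size $c/(t+c-1)$, $c\ge1$ | $cu^{c-1}$ | $1/c$ |
| Least-squares slope of the counter | $6u(1-u)$ | $4/5$ |
| Median of the means of $2n+1$ equal blocks | nonlinear | $(n+1)/(2n+1)$ |
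| Minimum of any regular estimate and $A(t)/t$ | nonlinear | $1$ |

The linear entries follow from Corollary 4. For the median, a value of at least $x$ requires $n+1$ blocks of rate at least $x$. Hence $x\le(2n+1)/(n+1)$, and spreading all traffic over the last $n+1$ blocks attains this bound.

The last row shows that a link can forget a departed flow at no cost in throughput. Quickly detecting a new flow does have a cost, because a new flow looks like an old one that has been delayed.

**Corollary 5.** *Consider a regular estimator whose efficiency ratio tends to $\theta$ as $\epsilon\to0$. Suppose that a flow of rate $\lambda$ starts at time $T$ on a previously idle link. On the fluid scale, the estimate at time $t>T$ is at most*
$$\lambda\min\Big\{1,\frac{t-T}{\theta t}\Big\}.$$
*The mean over the last $\lceil\theta t\rceil$ slots attains this bound for all $t>T$.*

*Proof:* The estimate is $\lambda\Phi((\iota-T/t)^+)$. It is at most $\lambda$ by (E3). It is at most $\lambda\kappa(1-T/t)$ because $(\iota-T/t)^+\le(1-T/t)\iota$, and $\kappa=1/\theta$ by Theorem 1. Equality for the window is immediate. ∎

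## VI. Conclusion

We determined the worst-case throughput of the shadow-queue schemes of [1] for every regular rate estimator. Accuracy on steady traffic is not enough for throughput optimality. The estimator must also never overstate delayed traffic, and any overstatement reduces the guarantee by exactly the same factor.

Our unstable networks are large, and they use the general interference model: links that share a node need not interfere. It remains open to find the efficiency ratio for a given interference graph, or for the node-exclusive model.

## Appendix A: Proof of Proposition 2

Fix a sample path on which $F_s(t)/t\to\lambda_s$ for every flow.

*Shadow queues.* Consider a data queue with counter $A$ and total flow rate $\nu$. The counter is a sum of exogenous counters and a term with bounded increments. Hence every sequence $A^{[t_n]}$ with $t_n\to\infty$ has a subsequence converging uniformly to some $a\in\mathcal A$. Moreover, $A(t)\le\|Q(0)\|+\sum_sF_s(t)$, where the sum is over the flows using the queue. Thus $a\le\nu\iota$, and $\limsup_tR_t(A)\le\kappa\nu$.

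It follows that, for some $\gamma'<1$, the vector of shadow arrivals is eventually dominated by $\gamma'$ times a convex combination of schedules. (For HQ-MWS, divide the service of each link among its queues.) By (1) and the MaxWeight rule, $\sum_l\hat Q_l^2$ then changes in each slot by at most $-2(1-\gamma')\max_l\hat Q_l+O(1)$. The shadow queues are therefore bounded.

*Data queues.* Let
$$b(t)=1+\max_s\ \max_{0\le u\le u'\le t}\big[F_s(u')-F_s(u)-(1+\epsilon/2)\lambda_s(u'-u)\big].$$
This function is nondecreasing and is $o(t)$. For Bernoulli arrivals, Chernoff's bound and the Borel–Cantelli lemma give $b(t)=O(\log t)$ almost surely. It suffices to show that $\|Q(t)\|=O(b(t))$.

Define the *level* of a packet as its current hop number under HQ-MWS or PLQ-MWS, and as the rank of its current link under FLQ-MWS. Assume inductively that the number of packets of level less than $k$ is $O(b(t))$. This is vacuous at the lowest level.

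Fix a data queue. Let $A'$, $Q'$ and $\nu'$ be the counter, backlog and total flow rate of its packets of level at most $k$. We may assume that $\nu'>0$. These packets are served before all others in the queue.

By the induction hypothesis, $A'(t)$ differs from the sum of the corresponding $F_s(t)$ by $O(b(t))$. Hence (E1)–(E3) give $\liminf_tR_t(A)\ge\nu'$. Since its shadow queue is bounded, the queue is scheduled in at least $(1+\epsilon/2)\nu'(t-u)-O(1)$ slots of any interval $(u,t]$. Take $u$ to be the last time up to $t$ at which $Q'=0$, or $u=0$ if there is none. This gives $Q'(t)=O(b(t))$ and completes the induction. ∎

## Appendix B: Proof of Proposition 3

If $\kappa=1$, take two interfering links with one-hop flows satisfying $\lambda_1+\lambda_2<\gamma$ and $(1+\epsilon_0)(\lambda_1-\lambda_2)>1$. For $\epsilon$ near $\epsilon_0$, we have $\hat Q_1-\hat Q_2\to\infty$ almost surely. Link 2 is then scheduled only finitely often, which proves the claim.

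From now on $\kappa>1$, and we use the network of Section IV. We take fluid limits, then let $N\to\infty$, and finally transfer the conclusions back to the stochastic system.

Statements about derivatives are meant almost everywhere. We use without comment that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

### 1) Fluid limits

Fix $N$ and $\epsilon$. A *run* is a trajectory from the empty state, with at most one arrival per flow per slot and with arbitrary tie-breaking. Consider runs scaled in time and space by factors tending to infinity. Suppose that the scaled arrivals converge uniformly on compact sets (u.o.c.) to

- $\lambda_st$ for each timer or gate flow $s$;
- $\min\{t,s_j\}+(t-s_j)^+/N$ for the starter flows of hub $j$.

We call the numbers $s_j\ge0$ the *start-up times*.

All counters have bounded increments, so (E1) and compactness bound all estimates uniformly. By the usual Arzelà–Ascoli argument [9], [12], a subsequence converges u.o.c. to a Lipschitz *fluid limit*, which we write in lower case. By (E1) and dominated convergence, link $l$ has shadow arrival rate $\hat p_l(t)=(1+\epsilon)\Phi(a_l^{[t]})$. The service rate $\psi(t)$ is a mixture of schedules of maximum weight for $\hat q(t)$, and

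$$\dot{\hat q}_l\ge\hat p_l-\psi_l,\qquad \dot q_l\ge\dot a_l-\psi_l,\tag{7}$$

with equality whenever the queue concerned is positive.

**Lemma 6.** *In a fluid limit, the following hold in each stage. All links of $i^+\cup i^-$ have equal shadow queues. All gate links have equal shadow queues and equal data queues, with $q_l\le\hat q_l$. In addition, the starter links have zero data queues.*

*Proof:* We use the known nonexpansiveness of MaxWeight fluid dynamics (see [13]). Let $\hat q'$ be the image of $\hat q$ under a permutation of timer and gate links that preserves interference and rates. It obeys (7) with the same $\hat p$. If $W(\hat q)$ denotes the maximum weight, then
$$\langle\hat q,\dot{\hat q}\rangle=\langle\hat q,\hat p\rangle-W(\hat q)\le\langle\hat q,\dot{\hat q}'\rangle .$$
Adding the same inequality with the roles exchanged shows that $\|\hat q-\hat q'\|_2^2$ is nonincreasing. Hence $\hat q=\hat q'$, which proves the claims about equal shadow queues.

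A gate link has $\hat p_l\ge\dot a_l$. So $\dot q_l\le\dot{\hat q}_l$ wherever $q_l>\hat q_l$, and therefore $q_l\le\hat q_l$. Wherever two gate links of a stage have $q_l>q_{l'}$, their common shadow queue is positive. Then $\psi_l=\psi_{l'}$ and $\dot q_l\le\dot q_{l'}$. Thus their data queues agree.

A starter link has a concave arrival curve, so $\hat p_l\ge\dot a_l$ by (E2) and (E3). It has $\psi_l=1$ where $\hat q_l>0$, and $\psi_l\ge\hat p_l$ where $\hat q_l=0$. In both cases $\psi_l\ge\dot a_l$, so $q_l=0$. ∎

We describe a stage by the following variables, adding the stage index $j$ when needed:

- $x$, the shadow queue of the hub;
- $y_i$, the total shadow backlog of $i^+$, with $Y=y_{K+1}$ and $U_k=y_1+\dots+y_k$;
- $z$, which is $\alpha$ times the total data backlog of the gates;
- $E=x+U_m+z$;
- $\beta$, $\sigma$ and $\pi_i$, the shares of time given to schedules that use the hub, the bundle $(K+1)^+$, and both $i^+$ and $i^-$, respectively.

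### 2) Ideal paths

Let $N\to\infty$ along a sequence of fluid limits with $|\epsilon-\epsilon_0|\le1/N$ and convergent start-up times. The functions $x,y_i,z$ and the integrals of the shares are Lipschitz uniformly in $N$. We call any subsequential u.o.c. limit an *ideal path*, and keep the same letters.

By Lemma 6, $\alpha$ times the arrival curve of hub $j+1$ converges to

$$a_{j+1}(t)=\rho t-z_j(t)+2\alpha\min\{t,s_{j+1}\},\tag{8}$$

where the *gate output* $\rho t-z_j(t)$ is nondecreasing. The shadow arrival rate of hub $j$ converges, locally uniformly on $(0,\infty)$, to the continuous function $p_j(t)=\Phi(a_j^{[t]})$. Put $P=\kappa(1+2\alpha)$. Every ideal path satisfies

$$p\le P,\qquad p-1\le\dot x\le p,\qquad \dot y_i\le r,\qquad \dot z\le\rho .\tag{9}$$

A stage is *running* when $U_K>0$. Its *current tick* is then the least $i$ with $y_i>0$. The next lemma describes the clock, and is proved in Appendix C.

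**Lemma 7.** *Each stage of an ideal path has the following properties.*

(a) *We have $y_k\le Y$ for all $k$, and $\sum_{k\le K}(Y(t)-y_k(t))\le t$.*

(b) *Where $x>0$, we have $\dot x=p-1$ and $\dot Y=r$.*

(c) *Where the stage is running with current tick $i$, we have $\dot Y\ge0$ and $\pi_k=0$ for $k>i$. If also $x=0$ and $i=1$, then $\dot y_1=r-1+p$.*

(d) *Where the stage is running, $\rho-\dot z\le\mu\sum_{k\text{ open}}\pi_k$, with equality if $z>0$.*

(e) *Consider an interval on which the stage is running, $x=y_1=0$ and $p\le1-3r$. There, $Y$ is constant and $\dot y_k=-\pi_k$ for all $k\le K$. The current tick $i$ has $\pi_i=1-p-2r$, and all other $\pi_k$ vanish.*

By (a), $U_k(t)\ge kY(t)-t$. Together with (c) and (d), this gives, for $0<s\le t$,

$$KY(s)>t\ \Longrightarrow\ \text{the stage is running and $Y$ is nondecreasing on }[s,t],\tag{10}$$

$$m_0Y(s)\ge t\ \Longrightarrow\ \text{the gate output is constant on }[s,t].\tag{11}$$

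For (10), note that $Y$ is nondecreasing up to the first zero of $U_K$ after $s$, so this zero cannot lie in $[s,t]$. For (11), the current tick is at most $m_0$ on $[s,t)$, and every open index exceeds $m_0$.

Put $G=2(1+P/r)$.

**Lemma 8.** *There is a constant $B\ge1$, depending only on $r$, $P$ and $m$, with the following property. Suppose that a stage of an ideal path is running with $p\le1-3r$ on $[s,t]$, where $s>0$. Then, within this interval:*

(a) *$x=y_1=0$ from time $Gs$ on;*

(b) *if $x(s)=y_1(s)=0$ and $U_m(s)\le s$, then $E=0$ from time $G^2s$ on;*

(c) *$E=0$ from time $\min\{s+BE(s),Bs\}$ on.*

*Proof:* Consider $x,y_1,U_m,z$ in this order. By Lemma 7, each decreases at rate at least $r$ while it is positive and its predecessors have vanished. For $z$, this uses that ticks beyond $m$ are open and that $\mu r\ge1\ge\rho+r$. Hence the four quantities vanish in turn and stay at zero.

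By (9), $x(u)\le Pu$, $y_1(u)\le ru$ and $z(u)\le u$ at every time $u$. This gives (a) and (b).

Each of the four phases lasts at most $1/r$ times the value of $E$ at its start, and $\dot E\le m+1$ throughout. Their total length is thus at most $\frac4r(1+\frac{m+1}r)^3E(s)$. Since $E(s)\le(P+m+1)s$, (c) follows. ∎

### 3) Checkpoints

We now fix the remaining constants. Let
$$H=2G^2/\delta,\qquad c_1=r^2/(2H).$$
Choose $m$ so large that $m_0c_1\ge G$ and that condition (16) of Appendix D holds. That condition involves only $m$ and constants already fixed. Note that $m_0r^2>H$. Then set
$$D=mGH,\qquad s^*=\lceil B^2H^2\rceil,\qquad T^*=Hs^*,$$
$$c_2=\tfrac12\min\{c_1/D,\ r/T^*\},\qquad c_3=c_2/(2D).$$
Choose an integer $K>D/c_3$. In particular, $K>m$ and $Kr>T^*$.

**Definition 2.** A time $T>0$ is a *checkpoint for stage $j$* if:

- **(C1)** $Y_j(T)\ge c_1T$, $\;Y_{j+1}(T)\ge c_3T$ and $Y_{j+2}(T)\ge c_2T$;
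- **(C2)** $\rho T-z_j(T)\le\delta T$ and $2\alpha\max_ks_k\le\delta T$;
- **(C3)** for both stages $k\ne j$, we have $\sup_{t\le T}z_k(t)\le\delta T$ and $E_k(T)\le\delta T/B$.

The checkpoint is *strict* if all these inequalities are strict.

The following two lemmas are proved in Appendix D.

**Lemma 9.** *On every ideal path with $(s_1,s_2,s_3)=(s^*,1,1)$, the time $T^*$ is a strict checkpoint for stage 1.*

**Lemma 10.** *Suppose that time $1$ is a checkpoint for stage $j$ on an ideal path. Then some $T'\in[3,D]$ is a strict checkpoint for stage $j+1$, and $z_j+z_{j+1}>0$ on $[1,T']$.*

### 4) Return to the stochastic network

We claim that Lemmas 9 and 10 also hold for all fluid limits, provided that $N$ is large and $|\epsilon-\epsilon_0|\le1/N$. Otherwise there are counterexamples with $N\to\infty$. Their start-up times are bounded, so a subsequence converges to an ideal path. The hypotheses of the lemmas are closed conditions and pass to this path. The conclusions are open conditions and pass back to the sequence, a contradiction.

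Fix such an $N$, large enough that the load is less than $\gamma$. Put $\xi=1/N$, and fix $\epsilon\ge0$ with $|\epsilon-\epsilon_0|\le\xi$. For an integer $n$, let $\Omega_n$ be the event that:

1. the starter flows of hubs 1, 2 and 3 have an arrival in each of the first $ns^*$, $n$ and $n$ slots, respectively;
2. for every flow and every $t\ge1$, the number of arrivals in the first $t$ slots not prescribed in item 1 is within $C_0t^{2/3}$ of its mean.

For a large constant $C_0$ independent of $n$, item 2 has positive probability, by Hoeffding's inequality and a union bound. By independence, $\Pr(\Omega_n)>0$. Define checkpoints of a run on $\Omega_n$ by (C1)–(C3), with start-up times $(ns^*,n,n)$.

For large $n$, every run on $\Omega_n$ has the following two properties:

- slot $\lceil nT^*\rceil$ is a checkpoint;
- every checkpoint slot $T$ is followed by a checkpoint slot $T'\in[2T,2DT]$, with $\|Q\|\ge T/n$ throughout $[T,T']$.

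Indeed, suppose that there are violating runs with $n\to\infty$. Scale them by $n$ in the first case and by $T$ in the second, noting that $T\ge ns^*$ by (C2). A subsequence converges to a fluid limit to which Lemma 9 or Lemma 10 applies. Its strict inequalities contradict the violation.

Fix such an $n$. By induction over the checkpoints, $\|Q(t)\|\ge t/(2Dn)$ for all $t\ge\lceil nT^*\rceil$ on $\Omega_n$, however ties are broken. ∎

## Appendix C: Proof of Lemma 7

We argue on the fluid limits that converge to the ideal path. In them, a timer bundle has shadow arrival rate $r_N=(1+\epsilon)r/\alpha\to r$, and we write $p^N$ for the shadow arrival rate of the hub. By Lemma 6, a link of $k^\pm$ has weight $N^{-k}y_k$. On bounded time intervals, the gates contribute $O(N^{-K-2})$ to the weight of any schedule. Since the stages do not interfere, MaxWeight optimizes each of them separately.

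*Part (b).* On a compact interval where the limiting $x$ is positive, the hub alone is the unique optimal schedule of its stage for large $N$. This gives (b).

*Optimal schedules.* Take a compact interval on which the limiting $Y$ is positive. For large $N$, a link of $(K+1)^\pm$ outweighs any feasible set of gates. Every optimal schedule of the stage is then of one of three types:

- the hub alone;
- a *pair* $\{k^+,k^-\}$ with $k\le K$, possibly with gates if $k$ is open;
- a *side*, which uses all nonempty timer bundles of one sign, including bundle $K+1$, and no gates.

Indeed, a schedule with timers of both signs must be a pair. Any other schedule that omits both the hub and bundle $K+1$ is improved by exchanging its gates for a link of that bundle.

By Lemma 6, the two sides receive the same share. Hence

$$\beta+2\sigma+\sum_{k\le K}\pi_k=1,\quad \dot x=p^N-\beta,\quad \dot Y=r_N-\sigma,\quad \dot y_k\ge r_N-\sigma-\pi_k,\tag{12}$$

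with equality in the last relation where $y_k>0$. The equation for $x$ also holds where $x=0$, since there $\beta=0$ and (7) forces $p^N=0$. These relations pass to the ideal path. Comparing a pair with a side, we also obtain

$$\pi_k>0\ \Longrightarrow\ N^{-k}y_k>\sum_{k'\le K,\ k'\ne k}N^{-k'}y_{k'} .\tag{13}$$

*Part (a).* Every outside link that interferes with $k^+$ also interferes with $(K+1)^+$. So at any time with $y_k>Y$, an optimal schedule using $(K+1)^+$ also uses $k^+$. Then $\dot y_k\le r_N-\sigma\le\dot Y$ by (7). Hence $y_k\le Y$.

On the ideal path, the sum $\sum_{k\le K}(Y-y_k)$ vanishes where $Y=0$. Where $Y>0$, its derivative is at most $\sum_k\pi_k\le1$ by (12). This proves (a). In particular, a running stage has $Y>0$.

*Part (d).* Gates are scheduled only with open pairs, and at most $J$ at a time. If $z>0$, then all gate links have positive data and shadow queues by Lemma 6. Every optimal open pair then includes $J$ gate links. Passing to the limit gives (d).

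*Part (c).* Work on a compact interval where the limiting $y_i$ is positive, with $i\le K$. For large $N$, pair $i$ outweighs every later pair, so $\pi_k=0$ for $k>i$.

Let $V=\max_{k<i}y_k$, with $V=0$ if $i=1$. Where $V=0$, pair $i$ also outweighs the sides, so $\sigma=0$ and $\dot V=0\le\dot Y$. Where $V>0$, (12) gives $\dot V\le r_N-\sigma=\dot Y$.

Thus $\dot V\le\dot Y$ on the ideal path wherever $y_i>0$. When $i$ is the current tick, $V=0$, and hence $\dot Y\ge0$. If $i=1$ and $x=0$, then $\sigma=0$ and $\beta=p$, so $\pi_1=1-p$. This proves (c).

*Part (e).* Take a compact subinterval $I$ of the given interval. The main step is to show that $\int_I\pi_1\to0$ as $N\to\infty$.

Let $\omega$ be the largest weight of a schedule of the stage that omits the hub. It is $O(1/N)$ and has Lipschitz constant $O(1/N)$. On $I$ we have $x-\omega=o(1)$. Where $x>\omega$, we have $\beta=1$ and $\dot x-\dot\omega\le-3r+o(1)$. Therefore $x\le\omega$ outside an initial part of $I$ of length $o(1)$.

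On the rest of $I$, either $x<\omega$ and $\beta=0$, or $x=\omega$ and $\beta=p^N-\dot\omega$. In both cases,
$$1-\beta\ge3r-o(1).$$

Now let $g=y_1-\sum_{k=2}^KN^{1-k}y_k$, which is $o(1)$ on $I$. By (13), $\pi_1>0$ requires $g>0$, and $\pi_k>0$ for some $k\ge2$ requires $g<0$. So wherever $g>0$ on the rest of $I$, we have $y_1>0$ and $\sigma+\pi_1\ge(1-\beta)/2$. Consequently,
$$\dot g\le r_N-(1-\beta)/2+O(1/N)\le-r/3$$
for large $N$. The set $\{g>0\}$ thus has measure $o(1)$, and $\pi_1=0$ on the ideal path.

Since $y_1=0$ on that path, (12) gives $\sigma\ge r$. Part (c) gives $\sigma\le r$. Hence $\sigma=r$, $Y$ is constant, and $\dot y_k\ge-\pi_k$.

For the reverse inequality, let $2\le k\le K$. By (13), $\pi_k=0$ where $y_k\le y_1$. So (12) gives $\frac d{dt}(y_k-y_1)^+\le\pi_1-\pi_k$, which in the limit reads $\dot y_k\le-\pi_k$.

Thus $\dot y_k=-\pi_k$, and in particular $\pi_k=0$ where $y_k=0$. By (c), only the current tick has a positive share. That share equals $1-p-2r$ by (12). ∎

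## Appendix D: Proofs of Lemmas 9 and 10

### Proof of Lemma 9

By (8), (E2) and (E3), $p_j\ge2$ on $(0,s_j]$. Hence $x_j>0$ and $Y_j(t)=rt$ on that interval. Since $Kr>T^*$, (10) shows that each stage keeps running until $T^*$. It also gives
$$Y_1(T^*)\ge rs^*>c_1T^*,\qquad Y_2(T^*),\,Y_3(T^*)\ge r>c_2T^*>c_3T^*.$$
Since $m_0r>H$, applying (11) at all $s\le s^*$ shows that the gate output of stage 1 is zero on $[0,T^*]$. Also $2\alpha s^*<\delta T^*$. Thus (C1) and (C2) hold strictly.

By (8), $a_2\le2\alpha$ on $[0,T^*]$, so $p_2\le L\delta$ on $[H,T^*]$. Lemma 8(c) gives $E_2=0$ on $[BH,T^*]$, and hence $z_2\le BH$ on $[0,T^*]$.

It follows that $|a_3(t)-\rho t|\le2BH$, so $p_3\le\rho+L\delta$ on $[BH^2,T^*]$. Lemma 8(c) now gives $E_3=0$ on $[s^*,T^*]$. Thus $z_2,z_3\le s^*<\delta T^*$ on $[0,T^*]$, and (C3) holds strictly. ∎

### Proof of Lemma 10

By symmetry, take $j=1$. By (C1) and (10), all stages are running on $[1,D]$, with $Y$ nondecreasing. Define
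$$\bar Y=Y_1(G)\in[c_1,rG],\qquad \tau=m\bar Y/v\in[mc_1,mG],\qquad T'=H\tau\in[3,D].$$

By (C3) and Lemma 8(c), for $k\in\{2,3\}$ and $1\le t\le D$,

$$p_k\le1-3r\text{ on }[1,t]\ \Longrightarrow\ z_k\le2\delta\text{ on }[0,t]\ \text{ and }\ E_k=0\text{ on }[1+\delta,t].\tag{14}$$

Let $t_1$ be the largest $t\in[1,T']$ such that $p_3\le1-3r$ on $[1,t]$. It exists because $p_3(1)\le\rho+2L\delta$. Put $t_2=\min\{t_1,\tau\}$. Steps 1–4 show that $t_1=T'$.

**Step 1: Hub 1 receives nearly steady traffic.** By (8), (14) and (C2), $|a_1(t)-\rho t|\le3\delta$ on $[0,t_1]$. Hence
$$|p_1(t)-\rho|\le3L\delta/t\quad\text{on }[1,t_1].$$
In particular, $p_1\le1-3r$ there. By Lemma 8(a), Lemma 7(e) applies to stage 1 on $[G,t_1]$.

**Step 2: Stage 1 replays $h$.** Let $d(t)=\rho t-z_1(t)$. By (C1), (C2) and (11),
$$d\le\delta\quad\text{on }[0,m_0c_1].$$
We claim that

$$|d(t)-\rho\tau h(t/\tau)|\le C\log m\quad\text{on }[0,t_2],\tag{15}$$

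where $C$, like all implied constants in this step, depends only on quantities fixed before $m$. This is clear for $t\le G$.

Let $G<t\le t_2$, and let $i$ be the current tick of stage 1 at time $t$. By Lemma 7(e), the current tick is nondecreasing on $[G,t]$. So $\int_G^t\pi_k$ equals $y_k(G)$ for $k<i$, lies in $[0,\bar Y]$ for $k=i$, and is zero for $k>i$. By Lemma 7(a), the nonnegative differences $\bar Y-y_k(G)$ sum to at most $G$. Summing over all $k$ and using Step 1,
$$i\bar Y+O(1)=\int_G^t(1-p_1-2r)=vt+O(\log m).$$
Thus $i=mt/\tau+O(\log m)$. Summing over open $k$ only, and using (6), we obtain
$$S(t):=\mu\sum_{k\text{ open}}\int_G^t\pi_k=\mu\bar Y\,n_{\lfloor mt/\tau\rfloor}+O(\log m)=\rho\tau h(t/\tau)+O(\log m).$$

By Lemma 7(d), $d(t)\le d(G)+S(t)$, with equality if $z_1$ has no zero in $[G,t]$. Otherwise, let $s$ be its last zero there. Then
$$d(t)=\rho s+S(t)-S(s)\ge S(t)-O(\log m),$$
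because $h\le\iota$. This proves (15).

The condition on $m$ announced in Appendix B is

$$L(C\log m+\delta)\le r\,m_0c_1\qquad\text{and}\qquad C\log m<\rho u_0\,m_0c_1 .\tag{16}$$

It holds for all large $m$, since $m_0=\lfloor u_0m\rfloor$.

**Step 3: Hub 2 is overloaded near time $\tau$, and not much earlier.** On $[1,m_0c_1]$ we have $a_2\le2\delta$, so $p_2\le2L\delta$. On $[m_0c_1,t_2]$, relations (8), (15) and (16) give
$$|p_2(t)-\rho f(t/\tau)|\le r.$$
By (4) and (5), $p_2\le1-3r$ on $[1,\min\{t_2,(1-\delta)\tau\}]$.

Suppose now that $t_1\ge\tau$. By (3) and (5), $u_0<1-r$, so $(1-r)\tau\ge m_0c_1$. Hence $p_2\ge1+r$ on $[(1-r)\tau,\tau]$, and $x_2>0$ inside this interval. Lemma 7(b), followed by (11) with $m_0r^2>H$, gives

$$Y_2(\tau)\ge r^2\tau,\qquad\text{and the gate output of stage 2 is constant on }[\tau,T'].\tag{17}$$

**Step 4: Hub 3 is not overloaded.** Let $1\le t\le t_2$ and $s\le t$. Step 3, (14) and $\dot z_2\le\rho$ give
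$$z_2(s)\le2\delta+(t-(1-\delta)\tau)^+\le3\delta t.$$
Hence $|a_3(s)-\rho s|\le4\delta t$, and $p_3(t)\le\rho+4L\delta$.

If $\tau<t\le t_1$, then (17) shows that $a_3^{[t]}$ is within $4\delta$ of $\rho\min\{\iota,\tau/t\}$. By (E3), $\Phi(\min\{\iota,\tau/t\})\le1$. So again $p_3(t)\le\rho+4L\delta$.

In either case, $p_3(t_1)<1-3r$ by (4). Since $p_3$ is continuous, $t_1=T'$.

**Step 5: $T'$ is a strict checkpoint for stage 2.** For (C1), we have
$$Y_2(T')\ge r^2\tau>c_1T',\qquad Y_3(T')\ge c_2>c_3T',\qquad Y_1(T')\ge c_1>c_2T'.$$
For (C2), relation (17) gives $\rho T'-z_2(T')\le\rho\tau<\delta T'$, and $2\alpha\max_ks_k\le\delta<\delta T'$.

For (C3), relation (14) gives $E_3(T')=0$ and $z_3\le2\delta<\delta T'$ on $[0,T']$. In stage 1 we have $x(\tau)=y_1(\tau)=0$ and $U_m(\tau)\le m\bar Y\le\tau$. By Lemma 8(b), $E_1=0$ on $[G^2\tau,T']$. Hence $z_1\le G^2\tau<\delta T'$ on $[0,T']$.

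It remains to check that $z_1+z_2>0$ on $[1,T']$:

- on $[1,m_0c_1]$, we have $z_1\ge\rho-\delta>0$;
- on $[m_0c_1,\tau]$, relations (3), (15) and (16) give $z_1(t)\ge\rho u_0t-C\log m>0$;
- on $(\tau,T']$, relation (17) gives $z_2(t)\ge\rho(t-\tau)>0$. ∎
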